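# An Iterated-Logarithm Criterion for Finite-Time Stabilization of Bilinear Transport Equations, with Applications to Conservative Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback $u=-\langle By,y\rangle^{-\mu}$, $0<\mu<\frac12$, for transport by a measure-preserving flow, where $B$ is multiplication by a weight $0\le b\le1$. Let $G(\tau)$ be the observability constant in time $\tau$, and let $\log^*x$ count the logarithms needed to bring $x$ down to at most $1$. We prove that the closed loop is globally finite-time stable if and only if $\int_0^1\log^*(1/G(\tau))\,d\tau<\infty$. Under exact observability, we find the time needed to reduce the unit ball to size $\varepsilon$, up to a bounded error. The same expression is a lower bound for every exactly controllable conservative linear system with a bounded control operator, under any feedback whose gain and Lipschitz constant grow at most polynomially at the origin. A time-dependent feedback attains this bound under a regularity assumption, which holds for the wave equation with a $C^2$ control profile.

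**Keywords:** Bilinear systems, finite-time stabilization, non-coercive control operator, observability, iterated logarithm.

## 1. Introduction

This paper concerns the closed-loop bilinear system

$$
\begin{cases}
y'(t)=Ay(t)+u(t)By(t),\qquad u(t)=-\langle By(t),y(t)\rangle^{-\mu}\,\mathbf 1_{\{By(t)\ne0\}},\\
y(0)=y_0,
\end{cases}
\tag{1.1}
$$

on a Hilbert space $\mathcal H$. Here $A$ generates a contraction semigroup $S(t)$, the operator $B$ is bounded, self-adjoint and nonnegative, and $0<\mu<\frac12$.

Finite-time stabilization of evolution equations by homogeneous feedback was studied in [14, 12, 16], mainly for coercive control operators; see [13] for a recent account. Fenza, Labbadi and Ouzahra [9] split off the unobservable subspace $\mathcal W$ and impose a compatibility inequality between $A$ and $B$ on its complement. One of their examples is a transport equation on a square, damped in a corner and coupled to a heat equation. In that example every characteristic leaves the square, so the transport component vanishes even without control.

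This suggests a question: *what does the feedback (1.1) achieve when the characteristics cannot leave, and how degenerate may the weight be?*

Related problems have been studied for other dampings. Linear localized damping of transport on a torus is treated in [1]. A localized *pointwise* sublinear damping extinguishes bounded solutions of transport on a circle [4]. For parabolic equations with degenerate pointwise absorption, extinction follows from a summability condition [11] or a Dini condition [3]. These results do not cover (1.1), where one scalar gain acts on the whole state.

For transport by a measure-preserving flow, let $G(\tau)$ be the essential infimum of the integrals of the weight along orbit segments of duration $\tau$. If $G\not\equiv0$, we prove that the time needed to bring the unit ball to size $\varepsilon$ is

$$
\int_0^\infty\log^*\frac1{\max(\varepsilon,G(\tau))}\,d\tau+O(1).
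\tag{1.2}
$$

Global finite-time stability is equivalent to the integrability of $\log^*(1/G)$ near zero. On the circle, the weight may therefore vanish at a point as fast as $1/\exp\exp\cdots\exp(1/|x|)$, but it may not vanish on an interval. When it is the indicator of an arc, we also identify exactly which initial states are extinguished.

The expression (1.2) also governs conservative linear systems. Gramian feedbacks give arbitrary exponential rates for exactly controllable reversible systems [15, 10]. Successive increases of the gain give finite-time stabilization of heat equations [6, 18]. We consider all feedbacks whose gain and Lipschitz constant grow at most polynomially at the origin. For exactly controllable conservative systems with a bounded control operator, none of them beats (1.2). Under an additional regularity assumption, a time-dependent one attains it. To our knowledge, neither the criterion nor these sharp times have appeared before.

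Section 2 collects notation and two tools. Section 3 treats bilinear transport and Section 4 treats linear systems. Section 5 gives applications to transport, transport-heat and wave equations, and Section 6 concludes.

## 2. Review on observability and the iterated logarithm

All Hilbert spaces are real, separable and nonzero. We normalize $0\le B\le I$; in (1.1) this amounts to rescaling the state.

**Theorem 2.1** ([5, Chapters II and III]). *Let $A$ generate a contraction semigroup, and let $F$ be the gradient of a convex $C^1$ function on $\mathcal H$. Then $-A+F$ is maximal monotone. The equation $y'=Ay-F(y)$ has a unique global weak solution for every initial state, and the distance between two solutions is nonincreasing.*

Since $F$ is continuous, these solutions satisfy the variation of constants formula.

Except for the heat component in Section 5.2, $A$ is skew-adjoint from now on. Put

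$$
B_t=S(-t)BS(t),\qquad G(\tau)=\inf_{\|\zeta\|=1}\int_0^\tau\langle B_t\zeta,\zeta\rangle\,dt .
$$

The function $G$ is nondecreasing, $1$-Lipschitz and superadditive, with $G(0)=0$. Exact observability is the assumption

**(A₁)** $G\not\equiv0$.

Under (A₁), $G(\tau)\to\infty$. For $0<g\le1$ we then set

$$
\theta(g)=\min\{\tau:G(\tau)=g\},\qquad \sigma=\theta(1),\qquad \ell=\inf\{\tau:G(\tau)>0\}.
$$

Thus $g\le\theta(g)\le\sigma$, and $\theta(g)\to\ell$ as $g\to0$.

Let $e_0=1$ and $e_{n+1}=\exp e_n$. Define $\log^*x=\#\{n\ge0:e_n<x\}$, with $\log^*(1/0)=\infty$. For $0\le\varepsilon\le1$, denote the integral in (1.2) by $\Theta(\varepsilon)$. Integrating level by level gives

$$
\Theta(\varepsilon)=\sum_{0\le n<\log^*(1/\varepsilon)}\theta(1/e_n).
\tag{2.1}
$$

In particular, $\Theta(\varepsilon)/\log^*(1/\varepsilon)\to\ell$ as $\varepsilon\to0$. Moreover, $\Theta(0)$ is finite exactly when

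$$
\int_0^1\log^*\frac1{G(\tau)}\,d\tau<\infty.
\tag{2.2}
$$

**Definition 2.2.** For a closed-loop system started at time zero, put

$$
T(\varepsilon,y_0)=\inf\{t\ge0:\|y(s)\|\le\varepsilon\text{ for all }s\ge t\},\qquad T(\varepsilon)=\sup_{\|y_0\|\le1}T(\varepsilon,y_0).
$$

The system is *finite-time stable* in a set if it is Lyapunov stable and $T(0,y_0)<\infty$ for every $y_0$ in that set. It is *globally* finite-time stable if the set is $\mathcal H$.

We call a sequence $(r_n)$ in $(0,1]$ a *tower sequence* if $\log^*(1/r_n)=n+O(1)$.

**Lemma 2.3.**

1. *Let $q>0$. If $r_0$ is small enough, then $r_{n+1}=\exp(-r_n^{-q})$ defines a decreasing tower sequence. The sequences $cr_n^\alpha$, for $0<c\le1$ and $\alpha>0$, and $1/\log\log(1/r_n)$ are also tower sequences.*
2. *Assume* (A₁). *If $(r_n)$ and $(g_n)$ are tower sequences, then $\Theta(\varepsilon)=\sum_{k<n}\theta(g_k)+O(1)$, uniformly in $n$ and in $r_{n+1}\le\varepsilon\le r_n$.*

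**Proof.** For large $x$ we have $\log x\le cx^\alpha\le e^x$. Hence fixed multiples, powers and logarithms change $\log^*$ by a bounded amount. The numbers $x_n=qr_n^{-q}$ satisfy $x_{n+1}=qe^{x_n}$. If $x_0$ is large, then $x_{n+1}/2\ge e^{x_n/2}$ and $2x_{n+1}\le e^{2x_n}$ for all $n$. This proves the first assertion.

For the second, there is a fixed $j$ such that $\theta(1/e_{k+j})\le\theta(g_k)\le\theta(1/e_{k-j})$ for $k\ge j$. Every term is at most $\sigma$, so the claim follows from (2.1). ∎

The estimates below are proved for $\varepsilon>0$. They extend to $\varepsilon=0$ by monotone convergence.

## 3. Finite-time stability of bilinear transport systems

### 3.1. Problem statement

Let $(\Omega,\nu)$ be a σ-finite measure space, and let $(\Phi_t)_{t\in\mathbb R}$ be a jointly measurable flow preserving $\nu$. Throughout this section,

$$
\mathcal H=L^2(\Omega,\nu),\qquad S(t)y=y\circ\Phi_{-t},\qquad By=by,
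$$

where $0\le b\le1$ is measurable. The model case is $A=-\vartheta\cdot\nabla$ for a divergence-free Lipschitz field $\vartheta$ on a torus. Writing $b_t=b\circ\Phi_t$, we have

$$
G(\tau)=\operatorname*{ess\,inf}_{x\in\Omega}\int_0^\tau b_t(x)\,dt .
$$

We use the notation

$$
z(t)=y(t)\circ\Phi_t,\qquad V(t)=\langle By(t),y(t)\rangle=\int_\Omega b_tz(t)^2\,d\nu,\qquad a(t)=-u(t).
$$

The difficulty is to bound solutions from below. Since $B$ need not be coercive, $V$ can vanish while $y$ does not. The gain can then become non-integrable and erase part of the state, as Theorem 3.4 will show.

### 3.2. Well-posedness and stabilization results

**Lemma 3.1.** *System (1.1) is globally well posed, and $\|y(t)\|$ is nonincreasing. If $\|y(s)\|\le r$ with $r>0$, then*

$$
|z(s+\tau)|\le|z(s)|\exp\big(-r^{-2\mu}G(\tau)\big)\quad\text{a.e.}
\tag{3.1}
$$

*If $V>0$ on $[0,t]$, then*

$$
z(t)=y_0\exp\Big(-\int_0^ta(s)b_s\,ds\Big).
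\tag{3.2}
$$

**Proof.** As in [9], apply Theorem 2.1 to the gradient of $\|B^{1/2}y\|^{2-2\mu}/(2-2\mu)$. The function $z$ is $C^1$ with values in $\mathcal H$ and satisfies $z'=-ab_tz$. It therefore has a representative that is locally absolutely continuous in $t$ for almost every $x$. This gives (3.2).

For $t\ge s$, either $V(t)>0$ and $a(t)\ge r^{-2\mu}$, or $V(t)=0$ and $b_tz(t)=0$. In both cases $\partial_tz^2\le-2r^{-2\mu}b_tz^2$, which gives (3.1). ∎

Our first main result gives the decay time up to a bounded error.

**Theorem 3.2.** *Assume* (A₁), *and let $0<\mu<\frac12$.*

1. *For every $R>0$ there is $C_R$ such that $T(\varepsilon,y_0)\le\Theta(\varepsilon)+C_R$ whenever $\|y_0\|\le R$ and $0\le\varepsilon\le1$.*
2. *There is a nonnegative $w\in L^1(\Omega,\nu)$ with the following property. If $y_0^2\ge cw$ for some $c>0$, then $T(\varepsilon,y_0)\ge\Theta(\varepsilon)-C(y_0)$ for $0\le\varepsilon\le1$. Such states are dense in $\mathcal H$.*

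*In particular, $T(\varepsilon)=\Theta(\varepsilon)+O(1)$.*

**Proof.** *Step 1: Upper bound.* We add up the passage times between successive levels, as is done for parabolic equations in [11]. Take $r_0$ small and $r_{n+1}=\exp(-r_n^{-\mu})$. By (3.1), all solutions with $\|y_0\|\le R$ reach the ball of radius $r_0$ in a bounded time. Again by (3.1),

$$
\|y(s)\|\le r_n\quad\Longrightarrow\quad\|y(s+\theta(r_n^\mu))\|\le r_n\exp(-r_n^{-\mu})\le r_{n+1}.
$$

Lemma 2.3 gives the first assertion.

*Step 2: Choice of the initial states.* Take $M_0$ large, and put

$$
M_{n+1}=\exp(M_n^2),\qquad \tau_n=\theta(1/M_{n+1}),\qquad t_n=\sum_{k<n}\tau_k,\qquad \beta(\eta,x)=\int_0^\eta b_s(x)\,ds .
$$

Choose sets $E_n$ with $0<\nu(E_n)<\infty$ on which $\beta(\tau_n,\cdot)\le2/M_{n+1}$. Define

$$
w_0=\sum_{n\ge0}\frac{2^{-n}}{\nu(E_n)}\mathbf 1_{E_n},\qquad w=\int_{\mathbb R}e^{-|\rho|}\,w_0\circ\Phi_\rho\,d\rho .
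$$

Then $\int w\,d\nu=4$. Any $f\in\mathcal H$ is the limit of $\pm\sqrt{f^2+cw}$ as $c\to0$, where the minus sign is taken on $\{f<0\}$. This proves density.

Fix $y_0$ with $y_0^2\ge cw$. Then $V(0)\ge ce^{-\sigma}\int w_0\,d\nu>0$. Let

$$
s_n=\min\{t\ge0:V(t)\le M_n^{-1/\mu}\},
$$

which is finite by Step 1. For large $n$ we have $V(s_n)=M_n^{-1/\mu}$, and $a\le M_n$ on $[0,s_n]$.

*Step 3: Growth of the gain.* We claim that, for all large $n$,

$$
s_{n+1}\ge\min(s_n+\tau_n,\ n\sigma).
\tag{3.3}
$$

Suppose this fails, and write $t=s_{n+1}$ and $M=M_{n+1}$. Then $t-\tau_n<s_n\le t<n\sigma$, so

$$
\int_0^ta(s)b_s\,ds\le n\sigma M_n+M\int_{t-\tau_n}^tb_s\,ds .
$$

By (3.2),

$$
M^{-1/\mu}=V(t)\ge c\,e^{-2n\sigma M_n}\int_\Omega w\,b_t\exp\Big(-2M\int_{t-\tau_n}^tb_s\,ds\Big)d\nu .
$$

Keep only the term of $w$ coming from $E_n$. Replace $x$ by $\Phi_{-\rho}x$, put $\eta=t-\rho$, and restrict to $\tau_n\le\eta\le\tau_n+\sigma$. In this range $|\rho|\le(n+2)\sigma$ and $\int_{\eta-\tau_n}^\eta b_s(x)\,ds\le\beta(\eta,x)$. The last integral over $\Omega$ is therefore at least

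$$
\frac{2^{-n}e^{-(n+2)\sigma}}{\nu(E_n)}\int_{E_n}\int_{\tau_n}^{\tau_n+\sigma}\partial_\eta\beta\;e^{-2M\beta}\,d\eta\,d\nu
\ \ge\ 2^{-n}e^{-(n+2)\sigma}\,\frac{e^{-4}-e^{-2M}}{2M}.
$$

Here we used $\beta(\tau_n,\cdot)\le2/M$ on $E_n$ and $\beta(\tau_n+\sigma,\cdot)\ge1$ almost everywhere. Since $1/\mu>2$, taking logarithms gives

$$
M_n^2=\log M\le C(n+1)M_n,
$$

with $C$ independent of $n$. This is false for large $n$, which proves (3.3).

*Step 4: Lower bound.* Since $t_{n+1}\le(n+1)\sigma$, induction in (3.3) gives $s_n\ge t_n-C(y_0)$. For $t<s_n$ we have $\|y(t)\|^2\ge V(t)>M_n^{-1/\mu}$. Hence

$$
T\big(M_n^{-1/(2\mu)},y_0\big)\ge t_n-C(y_0),
$$

and Lemma 2.3 completes the proof. ∎

The resulting criterion requires no observability assumption and does not depend on $\mu$.

**Corollary 3.3.** *The transport system (1.1) is globally finite-time stable if and only if (2.2) holds. If (2.2) fails, the initial states that vanish in finite time form a meagre subset of $\mathcal H$.*

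**Proof.** Lyapunov stability follows from Lemma 3.1. Condition (2.2) implies (A₁), so it is sufficient by Theorem 3.2.

Suppose (2.2) fails. The set of states vanishing by a given time $t_*$ is closed, and it suffices to show that its interior is empty. Under (A₁), this follows from Theorem 3.2(2).

If $G\equiv0$, fix $f\in\mathcal H$ and $\delta>0$. Choose a unit vector $\zeta$ with $\langle f,\zeta\rangle\ge0$ and with $\int_0^{t_*}\langle B_t\zeta,\zeta\rangle dt$ as small as desired. The solution starting at $f+\delta\zeta$ satisfies $\langle z(0),\zeta\rangle\ge\delta$ and

$$
|\langle z'(t),\zeta\rangle|\le(\|f\|+\delta)^{1-2\mu}\langle B_t\zeta,\zeta\rangle^{1/2}.
$$

Thus $z(t_*)\ne0$ for a suitable $\zeta$. ∎

For an arc of the circle, the exceptional states can be described completely.

**Theorem 3.4.** *Let $\Omega=\mathbb R/\mathbb Z$, $\Phi_tx=x+t$ and $b=\mathbf 1_{(0,h)}$, with $0<h<1$. The solution of (1.1) vanishes in finite time if and only if there is a point $x_0$ such that*

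$$
\int_{x_0}^{x_0+\delta}y_0^2\,dx=O(\delta^{1/\mu})\qquad\text{as }\delta\downarrow0 .
\tag{3.4}
$$

**Proof.** *Step 1: Necessity.* Let $t_0$ be the first zero of $V$, and put $x_0=-t_0$. Then $z(t_0)=0$ on $(x_0,x_0+h)$, which settles the case $t_0=0$.

If $t_0>0$, put $t_1=\max(0,t_0-1+h)$. For $0<\delta<\min(h,t_0-t_1)$, let $P(t)=\int_{x_0}^{x_0+\delta}z(t)^2dx$. On $[0,t_0)$,

$$
P'\ge-2V^{-\mu}\min(V,P)\ge-2P^{1-\mu}.
$$

Since $P(t_0)=0$, we get $P(t_0-\delta)\le(2\mu\delta)^{1/\mu}$. The characteristics issued from $(x_0,x_0+\delta)$ avoid the damped arc during $[t_1,t_0-\delta]$, so $P$ is constant on that interval. By (3.2),

$$
P(0)\le\exp\Big(2\int_0^{t_1}a\Big)(2\mu\delta)^{1/\mu}.
$$

The integral is finite because $t_1<t_0$.

*Step 2: Sufficiency.* Let $d=\min(h,1-h)$. By (3.1) and (3.4), we can choose $t_0\equiv-x_0\pmod1$ so large that, for $t\ge t_0-d$ and $0<\delta\le d$,

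$$
\int_{x_0}^{x_0+\delta}z(t)^2dx\le(\mu\delta)^{1/\mu},\qquad\|z(t)\|^2\le(\mu d)^{1/\mu}.
$$

On $[t_0-d,t_0]$, define

$$
P(t)=\int_{x_0}^{x_0+h+t_0-t}z(t)^2dx,\qquad\psi(t)=\big(\mu(t_0-t)\big)^{1/\mu}.
$$

The interval of integration shrinks with time and contains the arc where $b_t=1$. Consequently,

$$
P(t')-P(t)\le-2\int_t^{t'}V^{1-\mu}\quad(t<t'),\qquad V\ge P-\psi,\qquad\psi'=-\psi^{1-\mu}.
$$

Thus $P-2\psi$ is nonincreasing on every interval where it is positive. It is initially negative, so $P\le2\psi$ throughout, and $P(t_0)=0$.

Hence $z(t)=0$ on $(x_0,x_0+h)$ for all $t\ge t_0$. We can now repeat the argument at $x_0+h/2$. Finitely many repetitions cover the circle. ∎

## 4. Finite-time stability of conservative linear systems

We now show that $\Theta$ also limits other feedbacks and other equations. Consider

$$
y'(t)=Ay(t)+Lv(t),\qquad v(t)=K(t,y(t)),\qquad y(0)=y_0,
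\tag{4.1}
$$

where $A$ is any skew-adjoint operator and $L:\mathcal U\to\mathcal H$ satisfies $\|L\|\le1$. Define $G$ and $\Theta$ using $B=LL^*$. Then (A₁) means exact controllability, and $\ell$ is the infimum of the control times.

**Definition 4.1.** A feedback $K$, measurable in $t$ and with $K(t,0)=0$, is *tame of exponent $N>0$* if there is $\Lambda>0$ such that

$$
\|K(t,y)\|\le\Lambda r^{-N}\|y\|,\qquad\|K(t,y)-K(t,\tilde y)\|\le\Lambda r^{-N}\|y-\tilde y\|
$$

whenever $t\ge0$, $0<r\le1$ and $\|y\|,\|\tilde y\|\ge r$.

Away from zero, mild solutions exist and are unique in both time directions. If the forward existence time away from zero is finite, the solution tends to zero at that time, and we continue it by zero. Solutions starting in the unit ball satisfy $\|y(t)\|\le e^{\Lambda t}$.

**Theorem 4.2.** *Assume* (A₁). *For every tame feedback, there are $y_0$ in the unit ball and a constant $C$ such that*

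$$
T(\varepsilon,y_0)\ge\Theta(\varepsilon)-C,\qquad0\le\varepsilon\le1 .
$$

**Proof.** Put $r_{n+1}=\exp(-r_n^{-N-1})$, $g_n=r_n^{2N+5}$ and $t_n=\sum_{k<n}\theta(g_k)$. Choose $r_0<1$ so small that, for every $n$,

$$
\Lambda(4/r_n)^Ne^{\Lambda(n+1)\sigma}\sqrt{2\sigma g_n}<\frac{r_n}4,\qquad
\exp\big(\Lambda\sigma(8/r_n)^N\big)<\frac{r_n}{8r_{n+1}}.
\tag{4.2}
$$

We construct closed balls $\mathcal B_n$, with centre $c_n$ and radius $r_n$, whose points are reached at time $t_n$ from $\mathcal B_0$. Start with $c_0=0$.

Given $\mathcal B_n$, choose a unit vector $\zeta$ such that

$$
\langle c_n,\zeta\rangle\ge0,\qquad\int_0^{\theta(g_n)}\|L^*S(s)\zeta\|^2ds\le2g_n .
$$

Let $y$ be the solution with $y(t_n)=c_n+r_n\zeta/2$. The function $f(s)=\langle y(t_n+s),S(s)\zeta\rangle$ satisfies $f(0)\ge r_n/2$ and $f'(s)=\langle v(t_n+s),L^*S(s)\zeta\rangle$. As long as $\|y\|\ge r_n/4$ on $[t_n,t_{n+1}]$, the Cauchy–Schwarz inequality and (4.2) give $f>r_n/4$. By continuity, $\|y\|>r_n/4$ on the whole interval.

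Set $c_{n+1}=y(t_{n+1})$. By Gronwall's inequality and (4.2), every backward solution starting in $\mathcal B_{n+1}$ at time $t_{n+1}$ stays within $r_n/8$ of $y$ down to time $t_n$. Its norm therefore exceeds $r_n/8$. The backward flow thus defines a map $\Psi_n:\mathcal B_{n+1}\to\mathcal B_n$ with Lipschitz constant at most $r_n/(8r_{n+1})$. This completes the construction.

For fixed $k$, the sets $\Psi_k\circ\cdots\circ\Psi_{n-1}(\mathcal B_n)$ are nested and have diameter at most $2r_k8^{k-n}$. Their closures have exactly one common point $\xi_k\in\mathcal B_k$, and $\Psi_k(\xi_{k+1})=\xi_k$. The solution starting at $\xi_0$ therefore satisfies $\|y(t_n)\|>r_n/8$ for every $n$. Lemma 2.3 concludes the proof. ∎

The feedback in (1.1) is singular on all of $\ker B$, so Theorem 4.2 does not contain Theorem 3.2(2).

To attain the bound, we assume that a large observation cannot become extremely small on a nearby time interval:

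**(A₂)** There are $\kappa,p\ge1$ such that, whenever $0<\delta\le\eta\le1$ and $|t|\le\eta$,

$$
B_t\le\kappa\delta^{-p}\int_0^\delta B_s\,ds+\kappa\eta I .
$$

This holds with $p=1$ if $t\mapsto B_t$ is Lipschitz in operator norm. Section 5.3 verifies it for the wave equation.

The next lemma obtains an exponentially small contraction factor from a polynomially large gain. Its nested subspaces follow the idea of deadbeat control [17], and their selection by successive spectral projections is modelled on Cuculescu's construction [7].

**Lemma 4.3.** *Assume* (A₁) *and* (A₂). *There is a constant $C$ with the following property. Let $0<g\le1$, let $m\ge1$ be an integer, and put $D=\exp(C/g^2)$. There is a piecewise continuous $\Gamma:[0,\theta(g)]\to\mathcal L(\mathcal H)$, with $\|\Gamma(t)\|\le Dm^p$, such that every solution of $z'=-B_t\Gamma(t)z$ satisfies*

$$
\|z(t)\|\le D\|z(0)\|,\qquad\|z(\theta(g))\|\le D\,2^{-m}\|z(0)\| .
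$$

**Proof.** *Step 1: A Gramian feedback.* Given an interval $[\alpha,\beta]$, an orthogonal projection $\Pi$ and $\lambda>0$, consider the classical regularized Gramian gain

$$
\Gamma(t)=\Pi\Big(\lambda I+\Pi\int_t^\beta B_s\,ds\;\Pi\Big)^{-1}\Pi,\qquad Y=\Gamma(\alpha).
\tag{4.3}
$$

Its norm is at most $1/\lambda$. The corresponding solution is

$$
z(t)=z(\alpha)-\int_\alpha^tB_s\,ds\;Yz(\alpha),\qquad\Pi z(\beta)=\lambda Yz(\alpha).
\tag{4.4}
$$

Indeed, the first formula gives $\Pi z(t)=(\lambda I+\Pi\int_t^\beta B_s\,ds\,\Pi)Yz(\alpha)$, so that $\Gamma(t)z(t)=Yz(\alpha)$.

*Step 2: Construction on one interval.* Put

$$
c=\frac g{5\sigma},\qquad k=\Big\lceil\frac{2\kappa\sigma}c\Big\rceil,\qquad\eta=\frac{\theta(g)}k,\qquad\delta=\frac{c\eta}m,\qquad\gamma=\frac{c\,\delta^p}{2\kappa}.
$$

Divide $[0,\theta(g)]$ into consecutive intervals $J_1,\dots,J_k$ of length $\eta$. Working backward from $R_k=\{0\}$, we define closed subspaces $R_k\subset\cdots\subset R_0$ together with the gain.

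Suppose $R_j$ is known. Divide $J_j$ into an initial interval $J'$ of length $(1-c)\eta$, followed by $m$ short intervals of length $\delta$. Let $Q=\int_{J'}B_t\,dt$, and let $P$ be the orthogonal projection onto $R_j^\perp$. Let $\Pi$ be the spectral projection of $PQP$ for $[c\eta,\infty)$. Then $\Pi R_j=\{0\}$ and $\Pi Q\Pi\ge c\eta\Pi$.

For each short interval $J''$, translate (A₂) in time and integrate over $J'$. Since $\kappa\eta\le c/2$, we obtain

$$
Q\le\eta\kappa\delta^{-p}\int_{J''}B_s\,ds+\frac{c\eta}2I,\qquad\text{hence}\qquad\Pi\int_{J''}B_s\,ds\;\Pi\ge\gamma\Pi .
$$

On $J'$, use (4.3) with $\lambda=c^2\eta\gamma/4$, and denote its initial gain by $Y$. Then $\|Y\|\le1/(c\eta)$. By (4.4), a state of norm one at the start of $J'$ moves by at most $1/c$, and it leaves $J'$ with $\|\Pi z\|\le c\gamma/4$.

On each short interval, use (4.3) with $\lambda=\gamma$. This divides $\|\Pi z\|$ by at least two. It moves $z$ by at most $1/(2\gamma)$ times the value of $\|\Pi z\|$ at the start of that interval. The total displacement on the short intervals is therefore at most $c/4$.

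Thus the amplification on $J_j$ never exceeds $2/c$, and the transition operator $U_j$ across $J_j$ satisfies

$$
\|I-U_j-QY\|\le\frac c4,\qquad\|\Pi U_j\|\le\frac c4\,2^{-m},\qquad U_j(I-\Pi)=I-\Pi .
\tag{4.5}
$$

Set $E_j=I-(I-\Pi)U_j$. Then $\Pi E_j=\Pi$ and $E_j\Pi=E_j$, so $E_j^2=E_j$ and $E_jR_j=\{0\}$. Define

$$
R_{j-1}=\overline{R_j+\operatorname{ran}E_j}.
$$

It follows that $(I-E_j)R_{j-1}\subset R_j$.

*Step 3: $R_0$ is the whole space.* Let $\zeta\perp R_{j-1}$ be a unit vector. We have $E_j^*\zeta=0$, and $\|E_j-QY\|\le c$ by (4.5). Hence $\|YQ\zeta\|\le c$. For the value of $\lambda$ used on $J'$, we have $(\lambda I+\Pi Q\Pi)Y=\Pi$ and $\lambda,\|Q\|\le\eta$. Therefore $\|\Pi Q\zeta\|\le2c\eta$.

Since $P\zeta=\zeta$, the definition of $\Pi$ gives

$$
\langle Q\zeta,\zeta\rangle\le\|\Pi Q\zeta\|+c\eta\le3c\eta .
$$

The short intervals have total length $c\eta$, so $\int_{J_j}\langle B_t\zeta,\zeta\rangle dt\le4c\eta$. A unit vector orthogonal to $R_0$ would satisfy this for every $j$, giving $g\le4c\,\theta(g)\le4g/5$. Thus $R_0=\mathcal H$.

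*Step 4: Estimates.* Steps 2 and 3 show that $(I-E_k)\cdots(I-E_1)=0$. Moreover, $\|I-E_j\|\le\|U_j\|\le2/c$ and $\|U_j-(I-E_j)\|\le2^{-m}$. Telescoping gives

$$
\|U_k\cdots U_1\|\le k(2/c)^k2^{-m}.
$$

The amplification at intermediate times is at most $(2/c)^k$. The gain is at most

$$
\frac4{c^2\eta\gamma}=8\kappa m^pc^{-3-p}\eta^{-1-p}.
$$

Since $k=O(1/g)$ and $\eta\ge g/k$, all three bounds have the required form. ∎

We can now state the second main result.

**Theorem 4.4.** *Assume* (A₁) *and* (A₂). *For every $N>0$, there is a time-dependent tame feedback of exponent $N$ for which (4.1), started at time zero, is Lyapunov stable and*

$$
T(\varepsilon)=\Theta(\varepsilon)+O(1).
$$

*Consequently, some tame feedback makes (4.1) finite-time stable in the unit ball if and only if (2.2) holds.*

**Proof.** With $y=S(t)z$, the gain of Lemma 4.3 corresponds to the linear feedback $v=-L^*S(t)\Gamma(t)S(-t)y$. We concatenate time translates of these feedbacks, in the manner of [6]. Put

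$$
r_{n+1}=\exp\big(-r_n^{-N/(8p)}\big),\qquad g_n=\frac1{\log\log(1/r_n)},\qquad m_n=\big\lceil r_n^{-N/(4p)}\big\rceil .
$$

The numbers $D_n=\exp(C/g_n^2)$ grow more slowly than any power of $1/r_n$. For $r_0$ small enough and all $n$, we therefore have

$$
D_n\le r_n^{-1/2},\qquad D_nm_n^p\le r_n^{-N/2},\qquad r_nD_n2^{-m_n}\le r_{n+1}.
$$

On $[0,\sigma)$, use Lemma 4.3 with $g=1$ and a fixed $m$ large enough to bring the unit ball to size $r_0$. Put $t_0=\sigma$ and $t_{n+1}=t_n+\theta(g_n)$. On $[t_n,t_{n+1})$, let $K_n(t)$ be the linear feedback associated with $(g_n,m_n)$, and set

$$
K(t,y)=\rho\big(\|y\|/\sqrt{r_n}\big)K_n(t)y,\qquad\rho(s)=\min\big(1,(2-s)^+\big).
$$

If $\sup_nt_n$ is finite, set $K=0$ from that time on.

On the $n$-th interval, $K$ is Lipschitz with constant at most $3r_n^{-N/2}$, and it vanishes for $\|y\|\ge2\sqrt{r_n}$. Hence $K$ is tame of exponent $N$.

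By induction, solutions starting in the unit ball satisfy $\|y(t_n)\|\le r_n$ and $\|y(t)\|\le\sqrt{r_n}$ on $[t_n,t_{n+1}]$. In particular, the cutoff never affects them. Thus $T(\sqrt{r_n})\le t_n$, and Lemma 2.3 gives the upper bound. Lyapunov stability follows because the gain is bounded on $[0,t_n]$ and $\|y\|\le\sqrt{r_n}$ afterwards. Theorem 4.2 gives the lower bound and the necessity of (2.2). ∎

**Remark 1.** For the transport systems of Section 3, with $L$ the multiplication by $\sqrt b$, assumption (A₂) is unnecessary. The stationary feedback $v=-\|y\|^{-2\mu}L^*y$ is tame and satisfies (3.1), so Step 1 of Theorem 3.2 applies to it.

## 5. Applications

### 5.1. Transport equation on the circle

Consider $y_t+y_x=u(t)b(x)y$ on $\mathbb R/\mathbb Z$, with the feedback (1.1).

First let $0\le b\le1$ be even and nondecreasing on $[0,\frac12]$. For $\tau\le1$,

$$
\frac\tau2\,b(\tau/4)\le G(\tau)=2\int_0^{\tau/2}b(x)\,dx\le b(\tau/2).
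$$

We also have $\log^*(st)\le1+\log^*s+\log^*t$ for $s,t\ge1$. By Corollary 3.3, the system is globally finite-time stable if and only if

$$
\int_0^{1/2}\log^*\frac1{b(x)}\,dx<\infty .
$$

This holds for $b(x)=1/\exp\cdots\exp(1/|x|)$, with any fixed number of exponentials. For $b(x)=1/e_{\lceil|x|^{-\alpha}\rceil}$ with $\alpha>0$, it holds exactly when $\alpha<1$. All these systems are exactly observable in every positive time.

Next let $b=\mathbf 1_{(0,h)}$ with $0<h<1$. Then $G(\tau)=(\tau-1+h)^+$ for $\tau\le1$. On the circle, the function $w$ of Theorem 3.2 is bounded. Every state with $\operatorname{ess\,inf}|y_0|>0$ therefore satisfies

$$
T(\varepsilon,y_0)=(1-h)\log^*(1/\varepsilon)+O(1).
$$

Its norm decays like the reciprocal of a tower of exponentials of height $t/(1-h)+O(1)$. In contrast, Theorem 3.4 shows that $y_0=\sin2\pi x$ is extinguished exactly when $\frac13\le\mu<\frac12$.

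### 5.2. Coupled transport-heat equations

Let $\omega=(0,h)^2$ with $0<h<1$, and consider

$$
\phi_t=\Delta\phi+u(t)\phi,\qquad\psi_t+\psi_{x_1}+\psi_{x_2}=u(t)\mathbf 1_\omega\psi\qquad\text{on }(0,1)^2 .
$$

We impose Neumann conditions on $\phi$ and use the feedback (1.1) with $B=\operatorname{diag}(I,\mathbf 1_\omega)$. With zero inflow for $\psi$, this is the example of [9, Section 5.2]. We impose periodic conditions on $\psi$ instead.

Let $G$ refer to the transport component. If the full state has norm at most $r$, the heat component contracts at least by the factor $\exp(-r^{-2\mu}\tau)$ in time $\tau$. Since $G(\tau)\le\tau$, the upper bound of Theorem 3.2 remains valid. Lower bounds follow by taking $\phi(0)=0$.

The function $x\mapsto\int_0^\tau\mathbf 1_\omega(x_1+t,x_2+t)\,dt$ is continuous. If $h\le\frac12$, the orbit of $(0,\frac12)$ avoids $\omega$, so $G\equiv0$.

Suppose $h>\frac12$. In a time interval of length at most one, each coordinate spends time at most $1-h$ outside $(0,h)$. For the orbit of $(h,2h-1)$, these two absences are consecutive. Thus $G(\tau)=(\tau-2(1-h))^+$ for $\tau\le1$, and

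$$
T(\varepsilon)=2(1-h)\log^*(1/\varepsilon)+O(1).
$$

In neither case is the periodic system globally finite-time stable. Yet for $h>\frac12$ we have $\mathcal W=\{0\}$ and $B$ is a projection, so hypotheses (H₁), (H₃) and (H₄) of [9] all hold.

### 5.3. Wave equation

Let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain, and let $\chi\in C^2(\overline{\mathcal O})$ with $|\chi|\le1$. Consider

$$
w_{tt}-\Delta w=\chi v,\qquad w|_{\partial\mathcal O}=0,
$$

on $\mathcal H=H_0^1\times L^2$. Assume exact controllability, which holds under the geometric control condition [2, 8].

We verify (A₂) with $p=3$. Let $w$ be an uncontrolled solution of norm one. Then $\chi w$ solves the wave equation with source $-2\nabla\chi\cdot\nabla w-w\Delta\chi$, which is bounded in $L^2$. Let $f$ be the velocity of the free wave having the same initial data as $\chi w$. The energy estimate gives

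$$
\|\chi w_t(t)-f(t)\|\le C|t|.
\tag{5.1}
$$

Each Fourier coefficient of $f$ has the form $\varphi(t)=\alpha\cos\lambda t+\beta\sin\lambda t$, and

$$
\frac1\delta\int_0^\delta\varphi^2\ge c\big(\alpha^2+\beta^2\min(1,\lambda\delta)^2\big)
$$

with an absolute constant $c>0$. Indeed, the Gram matrix of $\cos\xi s$ and $\sin(\xi s)/\min(1,\xi)$ in $L^2(0,1)$ is positive definite and continuous in $\xi>0$. Its limits at $0$ and $\infty$ are also positive definite.

For $|t|\le\eta$ and $\delta\le\eta\le1$, it follows that $\|f(t)\|^2\le C\eta^2\delta^{-3}\int_0^\delta\|f\|^2$. Using (5.1) on both sides, we obtain

$$
\|\chi w_t(t)\|^2\le C\delta^{-3}\int_0^\delta\|\chi w_t(s)\|^2ds+C\eta ,
$$

which is (A₂).

Suppose now that $\chi$ vanishes on a nonempty open subset of $\mathcal O$. Finite speed of propagation gives $\ell>0$. By Theorem 4.2, no tame feedback stabilizes the unit ball in finite time. By Theorem 4.4, for each $0<N<1$ there is a time-dependent tame feedback such that $\|v\|\le C\|y\|^{1-N}$ near the origin and

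$$
T(\varepsilon)\sim\ell\,\log^*(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .
$$

The constant $\ell$, which is the minimal control time, is optimal among all tame feedbacks.

## 6. Conclusion

For transport by a measure-preserving flow, the feedback (1.1) is globally finite-time stabilizing exactly when (2.2) holds. Under exact observability, its worst-case decay time is $\Theta(\varepsilon)+O(1)$. The same quantity limits every tame feedback for an exactly controllable conservative linear system with a bounded control operator, and it is attained under (A₂). We have not determined whether (A₂) can be removed from Theorem 4.4, or whether the feedback in that theorem can always be chosen independent of time.
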